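\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\CN}{\mathcal N}
\newcommand{\CF}{\mathcal F}
\newcommand{\CA}{\mathcal A}
\newcommand{\CR}{\mathcal R}
\newcommand{\CH}{\mathcal H}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{\bf Exact risk of testing in high-dimensional regression with unknown variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider tests between two composite hypotheses on the coefficients of a linear regression with Gaussian design and unknown noise variance. The dimension is arbitrary, the signal may explain any fixed fraction of the variance, and the coefficients need not be sparse or consistently estimable. Each hypothesis is a prior distribution, subject only to laws of large numbers. We prove that the smallest error probability is asymptotically that of the same problem in the Gaussian sequence model, at a noise level given by a one-dimensional variational formula. The statement concerns the error probabilities themselves, and it is false when the variance is known. It gives the detection boundary for general alternatives at every signal-to-noise ratio. When the dimension is proportional to the sample size, it also gives the exact local power of tests on the distribution of the coefficients.
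\end{abstract}

\section{Introduction}

Let the observations follow the linear model
\begin{equation}\label{reg}
Y_i=\langle X_i,\theta\rangle+\sigma\xi_i,\qquad i=1,\dots,n,
\end{equation}
where $X_i\sim\CN(0,I_p)$ and $\xi_i\sim\CN(0,1)$ are all independent, $\sigma>0$ is unknown, and $p=p(n)$ is arbitrary. A known covariance of the design can be absorbed in $\theta$. We want to decide between two hypotheses on $\theta$, and to compare this task with the same task in the Gaussian sequence model of precision $\la$,
\begin{equation}\label{seq}
Z=\theta+(\la n)^{-1/2}\xi,\qquad \xi\sim\CN(0,I_p).
\end{equation}

Ingster, Tsybakov and Verzelen \cite{ITV} made this comparison for testing $\theta=0$ against $k$-sparse vectors, $k=p^{1-\beta}$; see also \cite{ACP}. For $\beta>1/2$ they found in regression the sharp boundary $\varphi(\beta)\sqrt{k\log(p)/n}$ of the sequence model \cite{I97,DJ}. Here $\varphi(\beta)=\sqrt{2\beta-1}$ for $\beta\le3/4$, and $\varphi(\beta)=\sqrt2(1-\sqrt{1-\beta})$ otherwise. Their result requires $k\log p=o(n)$, so that a signal on the boundary explains a vanishing fraction of the variance. It covers this whole range only when $\sigma$ is unknown: if $\sigma$ is known, $\sum Y_i^2$ detects every signal with $\|\theta\|\gg n^{-1/4}$.

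We show that this is an instance of a general fact, which needs neither sparsity, nor a simple null hypothesis, nor a weak signal. Let $\theta$ have distribution $\pi_j$ under $H_j$, $j=0,1$, and scale the responses to have variance one. Let $nK_j(\la)$ be, to first order, the log-likelihood ratio of $H_j$ against pure noise in (\ref{seq}). Put
\begin{equation}\label{lstar}
\la^*=\max_{j=0,1}\ \operatorname*{arg\,max}_{\la>0}\ \{2K_j(\la)-\la+\log\la\},
\end{equation}
assuming for now that the maximizers are unique. Then the optimal total errors $\gamma^{un}_n$ in (\ref{reg}) and $\gamma^{seq}_n(\la)$ in (\ref{seq}) satisfy, for every $\e>0$,
\begin{equation}\label{main}
\gamma^{seq}_n(\la^*+\e)-o(1)\ \le\ \gamma^{un}_n\ \le\ \gamma^{seq}_n(\la^*-\e)+o(1).
\end{equation}
Both bounds are computed in the sequence model alone. They identify the limit of $\gamma_n^{un}$ also when it lies strictly between 0 and 1.

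As an application, let $p\asymp n$ and let the coefficients be i.i.d., as in polygenic models. One cannot estimate $\theta$ consistently, but one can test hypotheses on the distribution of its coordinates, such as the proportion of zeros, at the scale $p^{-1/2}$. Relation (\ref{main}) gives the exact optimal power, and hence an information bound, for all these problems (Corollary \ref{C2}). For Gaussian coefficients the likelihood is explicit and can be studied with random matrix theory \cite{DE}. I am not aware of an exact result for other distributions.

Several results have been carried from (\ref{seq}) to (\ref{reg}) one problem at a time and up to constants, notably for sparsity testing \cite{CV} and for detection with unknown variance \cite{CCCTW}. Sparse detection with strong signals is studied in \cite{V12,RXZ}, and the estimation of additive functionals for $p\asymp n$ in \cite{Semi}.

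The closest earlier work is the decoupling principle of Tanaka \cite{Ta} and Guo and Verd\'u \cite{GV}. For i.i.d.\ coefficients the maximizer in (\ref{lstar}) is their effective precision, and the associated formula for the mutual information was proved in \cite{RP,BKMMZ}. Results of this kind, like the recent comparison theorems of \cite{ZR}, determine a log-likelihood up to $o(n)$. The risk of a test depends on the difference of two log-likelihoods up to $o(1)$. This accuracy was reached in \cite{EKJ} for a simple null hypothesis in the spiked Wigner model. In regression with known variance, decoupling is false at this accuracy. The point of the present paper is that it becomes exact when the variance is unknown.

The reason is as follows. Let $J$ be the index of the true hypothesis, and let $u$ be the prediction error of the current posterior mean. One more regression observation changes the posterior probability of $J=1$ by an increment of variance about
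$$
\frac{\|\Cov(J,\theta)\|^2}{u}+\frac{\Cov(J,u)^2}{2u^2},
$$
with covariances taken under the posterior. The first term is also produced by an observation $\CN(\theta,uI_p)$. The second is the source of the rate $n^{-1/4}$. We show, by an integration by parts in $\sigma^2$, that it is negligible when $\sigma^2$ has a smooth prior. The observations can then be exchanged one at a time.

\medskip
The notation is as follows. Limits are taken as $n\to\infty$. Norms of matrices are Hilbert--Schmidt norms unless marked otherwise. An event holds with overwhelming probability (w.o.p.) if its complement has probability at most $e^{-cn}$ for some $c>0$ and all large $n$. We write $x_n\simeq y_n$ if $|x_n-y_n|\le\delta$ w.o.p.\ for every $\delta>0$. Constants $C$ never depend on $n$ or $p$. The law of (\ref{seq}) is $Q_{\theta,\la}$, and $Q_{\pi,\la}=\int Q_{\theta,\la}\,\pi(d\theta)$.

\section{Testing problem}

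Let $\pi_0,\pi_1$ be probability measures on $\R^p$, depending on $n$, under which $\|\theta\|$ tends in probability to $r_0,r_1\in[0,1)$ respectively. Put $\sigma_j^2=1-r_j^2$. We test
$$
H_0:\ \theta\sim\pi_0,\ 0<\sigma\le\sigma_0\qquad\text{against}\qquad H_1:\ \theta\sim\pi_1,\ 0<\sigma\le\sigma_1 .
$$
Thus we only know that the variance of the responses is asymptotically at most one. Fix a weight $q>0$. For a test $\psi$ with values in $[0,1]$, let
$$
\gamma^{un}(\psi)=\sup_{\sigma\le\sigma_0}E_{\pi_0,\sigma}\psi+q\sup_{\sigma\le\sigma_1}E_{\pi_1,\sigma}(1-\psi),\qquad \gamma^{un}_n=\inf_\psi\gamma^{un}(\psi).
$$
In the sequence model, whose noise level is known, let
$$
\gamma^{seq}_n(\la)=\inf_\psi\Big\{\int\psi\,dQ_{\pi_0,\la}+q\int(1-\psi)\,dQ_{\pi_1,\la}\Big\}.
$$
This is nonincreasing in $\la$. The choice $q=1$ gives the total error probability. As $q$ varies, these quantities describe the whole trade-off between the two types of error.

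\section{Assumptions on the priors}\label{S3}

We impose two conditions on each of $\pi_0$ and $\pi_1$.

\smallskip\noindent{\bf A1.} {\it $\|\theta\|\to r_j<1$ in $\pi_j$-probability.}

\smallskip\noindent{\bf A2.} {\it For every $\la>0$ there is a number $K_j(\la)$ such that
$$
\frac1n\log\frac{dQ_{\pi_j,\la}}{dQ_{0,\la}}\to K_j(\la)\qquad\text{in $Q_{\pi_j,\la}$-probability.}
$$}

Assumption {\bf A2} is the usual information stability condition, and it involves only the sequence model. We will see that $K_j$ is convex, with $K_j(0+)=0$ and slopes in $[0,r_j^2/2]$. Given {\bf A1}, it holds in the following cases.
\begin{itemize}
\item For any prior with $r_j=0$. Then $K_j=0$.
\item For i.i.d.\ coefficients and $p/n\to d\in(0,\infty)$; see Corollary \ref{C2}.
\item For the uniform distribution on an orbit of a compact group of orthogonal matrices, after passing to a subsequence. This follows from Lemma \ref{Lconc}, since the conditional mean there is constant on the orbit.
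\end{itemize}
The last case includes sparse vectors with given amplitudes, permutations of a given vector, and matrices with given singular values. If both hypotheses are orbits of the same group, averaging tests over the group shows that $\gamma^{un}_n$ and $\gamma_n^{seq}$ are also the minimax risks over the two orbits.

\section{Main results}

\subsection{Reduction to the sequence model}

Let $\la_j^-\le\la_j^+$ be the smallest and the largest maximizer of $2K_j(\la)-\la+\log\la$. They lie in $[1,\sigma_j^{-2}]$. Put
$$
\la^-=\max(\la_0^-,\la_1^-),\qquad \la^+=\max(\la_0^+,\la_1^+).
$$

\subsubsection{Lower bound}

\begin{theorem}\label{TL}
Assume {\bf A1} and {\bf A2}. For every $\e>0$,
$$
\gamma_n^{un}\ \ge\ \gamma_n^{seq}(\la^++\e)-o(1).
$$
\end{theorem}

\begin{remark}
The proof only uses variances within $o(1)$ of $\sigma_j^2$. Some uncertainty about $\sigma$ is necessary. Let $\pi_0=\delta_0$, let $\pi_1$ be uniform on the sphere of radius $n^{-1/5}$, and take $p=n^2$, $q=1$. Then $\gamma_n^{seq}(\la)\to1$ for every $\la$, while $\sum Y_i^2$ gives a consistent test if $\sigma=1$ is known.
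\end{remark}

\subsubsection{Upper bound}

The test adds Gaussian noise to the responses, with a random variance chosen so that their total variance slightly exceeds one. It then applies a likelihood ratio test. The details are in Section \ref{SU}.

\begin{theorem}\label{TU}
Assume {\bf A1} and {\bf A2}. For every $\e\in(0,1)$,
$$
\gamma_n^{un}\ \le\ \gamma_n^{seq}(\la^--\e)+o(1).
$$
\end{theorem}

\begin{remark}
If the sample size is multiplied by $a$, the maximizers are unique for all but countably many $a$; see (\ref{Ga}). So (\ref{main}) holds except at the points where $\la^*$ jumps. The test is not claimed to be computable in polynomial time.
\end{remark}

\subsection{Detection boundary}

\begin{corollary}\label{C1}
Let $\pi_0=\delta_0$, and let $\pi_1$ satisfy {\bf A1} and {\bf A2}.

(i) If $2K_1(\la)>\la-1-\log\la$ for some $\la$, then $\gamma_n^{un}\to0$.

(ii) If $2K_1(\la)<\la-1-\log\la$ for all $\la\ne1$, then (\ref{main}) holds with $\la^*=1$.
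\end{corollary}

For an illustration, take the range $k\log(p)/n\to\alpha\in(0,\infty)$, which lies between the two cases treated in \cite{ITV}. Let $k=p^{1-\beta}$ with $\beta\in(1/2,1)$, and let $\pi_1$ be uniform on the vectors with $k$ nonzero coordinates equal to $\pm r/\sqrt k$. Then $K_1(\la)=(\la r^2/2-\alpha\beta)_+$, and the boundary for the explained fraction of variance is $r^2=\min\{\alpha\varphi^2(\beta),\,1-e^{-2\alpha\beta}\}$.

\subsection{Local power when $p$ is proportional to $n$}

Let $p/n\to d\in(0,\infty)$. Let $g$ be a distribution on $\R$ with second moment $r^2<1$, and let $f$ be a bounded function with $\int f\,dg=0$. Suppose that the variables $\sqrt p\,\theta_i$ are i.i.d., with law $g$ under $H_0$ and $(1+f/\sqrt p)\,g$ under $H_1$. For independent $x\sim g$ and $\xi\sim\CN(0,1)$, put
$$
K(\la)=d\,\KL\big(g*\CN(0,d/\la)\,\big\|\,\CN(0,d/\la)\big),\qquad
\mathcal I(\la)=E\Big(E\big[f(x)\,\big|\,x+\sqrt{d/\la}\,\xi\big]\Big)^2 .
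$$

\begin{corollary}\label{C2}
Let $q=1$, and assume that $2K(\la)-\la+\log\la$ has a unique maximizer $\la^*$. Then, with $\Phi$ the standard normal distribution function,
$$
\gamma_n^{un}\to2\Phi\big(-\sqrt{\mathcal I(\la^*)}/2\big).
$$
\end{corollary}

For example, let $\rho=g(\R\setminus\{0\})\in(0,1)$ and $f(x)=(\mathbf 1_{x\ne0}-\rho)/(\rho(1-\rho))$. The corollary gives the exact risk of testing sparsity $\rho$ against sparsity $\rho+p^{-1/2}$. It follows that an estimator of the sparsity whose error is asymptotically $\CN(0,s^2/p)$ under both hypotheses, uniformly in $\sigma$, must have $s^2\ge1/\mathcal I(\la^*)$.

\section{Proof of the lower bound}

\subsection{The prior}

Conditioning $\pi_j$ on an event of probability tending to one changes all the risks by $o(1)$. It preserves {\bf A1} and, by Lemma \ref{Lchange}, also {\bf A2}. So we assume that $\|\theta\|\le1$.

Let $\zeta$ have a continuously differentiable density with finite Fisher information, supported in $[-2,2]$. Let $h=h_n\to0$. We define a prior $\Pi$ on $\omega=(J,\theta,\sigma^2)$ by
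$$
\Pi(J=1)=1-\Pi(J=0)=\frac q{1+q},\qquad \theta\sim\pi_J,\qquad \sigma^2=\sigma_J^2+h\zeta,
$$
with $\zeta$ independent of $(J,\theta)$. For large $n$ we have $c_0\le\sigma^2\le2$, where $c_0=\min_j\sigma_j^2/2$.

We put both models on one space. Let $\CF_{t,\ell}$ be generated by $t$ regression observations and by the path $Z_s=s\theta+W_s$, $0\le s\le\ell$, where $W$ is an independent Brownian motion in $\R^p$. Then $\CF_{n,0}$ is model (\ref{reg}), and $\CF_{0,\la n}$ is equivalent to (\ref{seq}). Let $P_\omega$ and $P_\Pi$ be the conditional and the marginal law of the data. For the posterior $\nu=\nu_{t,\ell}$ we write
$$
\tau=\nu(J),\quad m=\nu(\theta),\quad w=\theta-m,\quad u=\sigma^2+\|w\|^2,\quad \bar u=\nu(u).
$$
A prime, as in $w'$, refers to an independent draw from $\nu$. The Bayes risk and the information density are
$$
\gamma(t,\ell)=(1+q)\,E\min(\tau_{t,\ell},1-\tau_{t,\ell}),\qquad \iota(t,\ell)=\log\frac{dP_\omega}{dP_\Pi}\Big|_{\CF_{t,\ell}} .
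$$
The risk is nonincreasing in both arguments, and $\gamma(0,\la n)=\gamma^{seq}_n(\la)$.

\subsection{Study of the Bayes risk}

Put $I_j(\la)=\la r_j^2/2-K_j(\la)$, $\Lambda_j(b)=\frac12\big(\sigma_j^2b-1-\log(\sigma_j^2b)\big)$, and
$$
I_j(a,\la)=\min_{b>0}\{I_j(\la+ab)+a\Lambda_j(b)\},\qquad a,\la\ge0 .
$$

\begin{proposition}\label{P1}
After conditioning each $\pi_j$ on a suitable event of probability tending to one, the following holds for every sequence $h\to0$. If $(t,\ell)/n\to(a,\la)$, then $\iota(t,\ell)/n\simeq I_J(a,\la)$. Moreover, $I_j(a,\cdot)$ is concave and nondecreasing, and for $0\le a'\le a$, $b>0$,
\begin{equation}\label{DP}
I_j(a,\la)\le I_j\big(a',\la+(a-a')b\big)+(a-a')\Lambda_j(b).
\end{equation}
\end{proposition}

The proof is in Section \ref{SP1}. For i.i.d.\ coefficients this is the formula of \cite{RP,BKMMZ}; we need it for general priors and with exponential bounds. From now on the priors are so conditioned. The case $a=0$, together with $K_j\ge0$ (Markov's inequality), gives the properties of $K_j$ stated in Section \ref{S3}.

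A direct computation gives $I_j(a,0)=-\frac a2\log\sigma_j^2-G_j(a)$, where
\begin{equation}\label{Ga}
2G_j(a)-a+a\log a=\max_{\la>0}\{2K_j(\la)-\la+a\log\la\}.
\end{equation}
The right side is convex in $a$, and its one-sided derivatives are the logarithms of the extreme maximizers. Let $\la_j(a)$ be the largest maximizer. It is nondecreasing in $a$, tends to $\la_j^+$ as $a\downarrow1$, and tends to $\la_j^-$ as $a\uparrow1$. Put
$$
\CA=\{a\in[1/2,2]:\ \la_0(a)=\la_1(a)\},
$$
and write $\la(a)$ for the common value. The next statement is the core of the paper.

\begin{proposition}\label{P2}
If $h\to0$ slowly enough, then
$$
\int_{\CA}\big|\gamma(\lfloor an\rfloor,0)-\gamma(0,\la(a)n)\big|\,da\to0 .
$$
\end{proposition}

The proof is in Section \ref{SP2}.

\begin{proof}[Proof of Theorem \ref{TL}]
By Lemma \ref{Lchange}, the statistic $n^{-1}\log\{d(Q_{\pi_0,\la}+Q_{\pi_1,\la})/dQ_{0,\la}\}$ tends to $K_j(\la)$ under $H_j$. Hence
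\begin{equation}\label{sep}
K_0(\la)\ne K_1(\la)\quad\Longrightarrow\quad\gamma_n^{seq}(\la)\to0 .
\end{equation}
So we may assume that $K_0=K_1$ on $(0,\la^++\e]$. For $a>1$ close to 1, all the maximizers in (\ref{Ga}) lie in this interval, for both $j$. These $a$ therefore belong to $\CA$, and $\la(a)\le\la^++\e$.

Take $\zeta\le0$, so that $\sigma\le\sigma_J$ under $\Pi$. Then $\gamma_n^{un}\ge\gamma(n,0)\ge\gamma(\lfloor an\rfloor,0)$, while $\gamma(0,\la(a)n)\ge\gamma^{seq}_n(\la^++\e)$. Averaging over these $a$ and applying Proposition \ref{P2} gives the result.
\end{proof}

\subsection{Proof of Proposition \ref{P1}}\label{SP1}

We follow the Hamilton--Jacobi approach of \cite{Mou}, adding one observation at a time as in \cite{RP}. The flow in Section \ref{Ssol} is a form of the adaptive interpolation used in \cite{BKMMZ}.

\subsubsection{Limit points}

Fix $j$ and drop it from the notation. Consider first the single prior $\pi$ with the fixed variance $\sigma^2=1-r^2$. By Lemma \ref{Lconc}, the functions $f_{n,\theta}(a,\la)=E[\iota(an,\la n)\,|\,\theta]/n$, interpolated linearly in $a$, lie in a compact set for locally uniform convergence on $[0,\infty)^2$. Let $f$ be any point in the support of a subsequential limit of their laws. By {\bf A1}, {\bf A2} and Lemma \ref{Lconc}, $f(0,\la)=I(\la)$. We will show that $f(a,\la)=I(a,\la)$.

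Along the subsequence there are sets $\Theta_n$ with $\pi(\Theta_n)\ge1/n$ on which $f_{n,\theta}\to f$ uniformly in $\theta$. Replace $\pi$ by $\pi(\cdot\,|\,\Theta_n)$. The new marginal law of the data has density at most $n$ with respect to the old one. By Lemmas \ref{Lchange} and \ref{Lconc}, the new information density satisfies $\iota/n\simeq f$. Also $E\iota/n\to f$, since the divergence between the two marginal laws is at most $\log n$.

By (\ref{ito}), $\partial_\ell E\iota=\frac12E\|w\|^2$, which is nonincreasing in $\ell$. So $f(a,\cdot)$ is concave and nondecreasing. Put $v=\sigma^2+2\partial_\la f$.

\subsubsection{The equation}

Let $\la>0$ and $a$ be such that $v=v(a,\la)$ exists, and take $(t,\ell)=(\lfloor an\rfloor,\la n)$. Lemma \ref{Lpost} gives $u\simeq v$ and $\langle w,w'\rangle\simeq0$. With the Gaussian laws $P_{w,u}$ of Section \ref{Sker},
$$
E\iota(t+1,\ell)-E\iota(t,\ell)=E\,\KL(P_{w,u}\|P_{0,v})-E\,\KL\Big(\int P_{w,u}\,d\nu\,\Big\|\,P_{0,v}\Big).
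$$
The first divergence equals $\frac12\log(v/\sigma^2)+\frac12(u/v-1)$, and is bounded. In the second one, convexity lets us restrict $\nu$ to $\{|u-v|\le\delta_0\}$ at a cost $o(1)$. We then bound it by the $\chi^2$-divergence, which is bounded and tends to zero in probability by Lemma \ref{Lker}. By bounded convergence,
$$
\partial_af=\tfrac12\log(v/\sigma^2)\qquad\text{almost everywhere.}
$$

\subsubsection{Solution of the equation}\label{Ssol}

For all $v,b>0$,
$$
\tfrac12\log(v/\sigma^2)-\tfrac b2(v-\sigma^2)\le\Lambda(b),\qquad\text{with equality if } bv=1.
$$
Let $f_\e$ and $v_\e$ be one-sided mollifications of $f$ and $v$. By Jensen's inequality, $\partial_af_\e=\frac12\log(v_\e/\sigma^2)-e_\e$ with $e_\e\ge0$, and $e_\e\to0$ locally in $L^1$. Thus $\partial_af_\e-b\,\partial_\la f_\e\le\Lambda(b)$. Integrating along a line gives (\ref{DP}) for $f$. In particular $f(a,\la)\le I(a,\la)$.

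For the converse, solve $\dot\mu(s)=-1/v_\e(s,\mu(s))$ on $[0,a]$ with $\mu(a)=\la$. By the equality case and the convexity of $\Lambda$,
$$
f_\e(a,\la)\ge f_\e(0,\mu(0))+a\Lambda\Big(\frac{\mu(0)-\la}a\Big)-\int_0^ae_\e(s,\mu(s))\,ds .
$$
Since $v_\e$ is nonincreasing in its second argument, $\partial\mu(s)/\partial\la\ge1$. So the last term, integrated over $\la$ in a bounded interval, tends to zero with $\e$. This gives $f(a,\la)\ge I(a,\la)$.

\subsubsection{Return to the prior $\Pi$}

We have shown that $f_{n,\theta}\to I_j(\cdot,\cdot)$ in $\pi_j$-probability. So the sets $\Theta_n$ can be chosen with probability tending to one, and $\iota/n\simeq I_j$ for the conditioned prior with variance $\sigma_j^2$.

Given $J=j$, the information density of $\Pi$ differs from this one by three log-likelihood ratios. The first compares the variances $\sigma_j^2+h\zeta$ and $\sigma_j^2$ given $(\theta,\zeta)$. The second compares the corresponding marginal laws. The third compares $P_\Pi(\cdot\,|\,J=j)$ with $P_\Pi$. The second moments of these ratios are at most $e^{Cth^2}$, $e^{Cth^2}$ and $C$. Lemma \ref{Lchange} completes the proof. \qed

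\subsection{Proof of Proposition \ref{P2}}\label{SP2}

The function $\max(\tau,1-\tau)$ is a uniform limit of smooth convex functions. So it suffices to prove the statement for $F(t,\ell)=E\Psi(\tau_{t,\ell})$ in place of $\gamma(t,\ell)$, where $\Psi$ is smooth and convex, with a choice of $h$ that does not depend on $\Psi$. The function $F$ is nondecreasing in both arguments.

We use Lindeberg's exchange method. The remainders are made small by averaging over the amount of data, a device taken from \cite{Mon}. Put $\eta=(\theta,\sigma^2+\|\theta\|^2)\in\R^{p+1}$. For a posterior $\nu$, put $\bar\eta=\nu(\eta)$, $M=(\tau,\bar\eta)$, and
$$
A=\Cov_\nu(J,\theta),\qquad B=\Cov_\nu(J,\eta),\qquad U=\Cov_\nu(J,u)=B_{p+1}-2\langle m,A\rangle,
$$
$$
\Gamma=\nu\big[(J-\tau)(\eta-\bar\eta)(\eta-\bar\eta)^T\big],\qquad V=\|B\|^2+\|\Cov_\nu(\eta)\|^2 .
$$
A superscript $+$ denotes the value after one more observation, and $\Delta$ denotes the increment. The observation is a regression observation unless stated otherwise. By Lemma \ref{Lcr}, $V\le C\,E[\|\Delta M\|^2\,|\,\CF_{t,\ell}]$. Since $M$ is a bounded martingale in $t$,
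\begin{equation}\label{sumV}
\sum_{t\ge0}EV_{t,\ell}\le C\qquad\text{for every }\ell .
\end{equation}

\subsubsection{The path}

For $a\in\CA$ put $b=b(a)=\la(a)/a$. This is a minimizer in the definition of $I_j(a,0)$, for both $j$. Let $0\le a'<a$. By (\ref{DP}),
$$
I_j(a',\mu)\ge I_j(a,0)-(a-a')\Lambda_j\big(\mu/(a-a')\big),\qquad\mu>0 .
$$
Equality holds at $\mu=(a-a')b$, because $I_j(a',(a-a')b)\le I_j(ab)+a'\Lambda_j(b)$. A concave function touched from below by a smooth one is differentiable at the point of contact. Hence
\begin{equation}\label{char}
\sigma_j^2+2\,\partial_\la I_j\big(a',(a-a')b\big)=1/b,\qquad j=0,1,\quad 0\le a'<a .
\end{equation}
For $a'=0$ this reads $1/b=1-2K_j'(\la(a))$. So $b(a)$ is nondecreasing on $\CA$, and $1\le b\le1/c_0$.

By Lemma \ref{Lpost} and (\ref{char}), whenever $(t,\ell)/n\to(a',(a-a')b)$ with $a'<a$,
\begin{equation}\label{good}
u\simeq1/b,\qquad\langle w,w'\rangle\simeq0 .
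\end{equation}

\subsubsection{The first observations}

Fix an integer $s$ and take $\ell=\la(a)n$. Given $\CF_{0,\ell}$, the posterior of $(J,\theta)$ does not depend on $h$, and $\zeta$ is independent of $(J,\theta)$. By (\ref{good}), $\sigma_J^2+\|w\|^2\to1/b$ and $\langle w,w'\rangle\to0$ in probability. The second relation also holds for two draws from $\nu_J=\nu(\cdot\,|\,J)$, since $\nu(J=j)\,\nu_j^{\otimes2}(\mathcal E)\le\nu^{\otimes2}(\mathcal E)^{1/2}$ for every set $\mathcal E$ of pairs.

Given $(\CF_{0,\ell},J,\zeta)$, the pairs $(X_i,Y_i-\langle X_i,m\rangle)$, $i\le s$, have the law $\int P_{w,u}^{\otimes s}\,d\nu_J$. We discard the part of $\nu_J$ where $|\sigma_J^2+\|w\|^2-1/b|>\delta_0$ and compute the $\chi^2$-divergence by Lemma \ref{Lker}. This shows that the law is within $o_P(1)$ of $P_{0,\,1/b+h\zeta}^{\otimes s}$ in total variation, uniformly over $h\le c_0/2$. The latter law does not involve $J$. Hence $E|\tau_{s,\ell}-\tau_{0,\ell}|\to0$, uniformly over these $h$.

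By bounded convergence and a diagonal argument, there are integers $s_n\to\infty$, $s_n\le\sqrt n$, depending neither on $h$ nor on $\Psi$, such that
\begin{equation}\label{first}
\int_\CA\big[F(2s_n,\la(a)n)-F(0,\la(a)n)\big]\,da\to0 .
\end{equation}
We now take any $h\to0$ with $s_nh^2\to\infty$.

\subsubsection{Exchange of the observations}

Fix $\e\in(0,1/4)$. Put $T=\lfloor(a-\e)n\rfloor$ and $\ell_t=(an-t)b$. For a random variable $x=x_{t,\ell}$, let
$$
\Sigma(x)=\frac1{s_n}\sum_{s=s_n}^{2s_n-1}\ \sum_{t=0}^{T-1}E\,x_{t+s,\,\ell_{t+1}} .
$$
This is a function of $a\in\CA$. The map $a\mapsto\ell_{t+1}$ increases at rate at least $n$ and takes values in $[0,Cn]$. So (\ref{sumV}) gives, for every $s$,
\begin{equation}\label{intV}
\int_\CA\sum_{t<T}EV_{t+s,\,\ell_{t+1}}\,da\le\frac1n\int_0^{Cn}\sum_{t\ge0}EV_{t,\ell}\,d\ell\le C .
\end{equation}
In particular $\int_\CA\Sigma(V)\,da\le C$.

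By (\ref{good}), compactness and Markov's inequality, for each $a$ there is a sequence $\delta=\delta_n(a)\to0$, $\delta\ge1/n$, with the following property. At each of the points $(t+s,\ell_{t+1})$, the posterior satisfies the hypothesis of Lemma \ref{Lstep} with probability at least $1-n^{-2}$. All the terms of that lemma are bounded, so the exceptional events contribute $O(1/n)$ to each sum below. With $\CR=\delta^{\kappa/4}V+n^{-2}$ as in the lemma, $\Sigma(\CR)\to0$ in measure on $\CA$.

Since $\ell_t=\ell_{t+1}+b$,
$$
F(T+s,\ell_T)-F(s,\ell_0)=\sum_{t<T}\big[F(t+s+1,\ell_{t+1})-F(t+s,\ell_{t+1}+b)\big].
$$
In each bracket we expand $\Psi$ to second order around $\tau_{t+s,\ell_{t+1}}$. The linear terms have mean zero. By Lemma \ref{Lstep}(i) and (ii), both expansions have the main term $\frac b2\Psi''(\tau)\|A\|^2$, which cancels. We obtain
\begin{equation}\label{swap}
\frac1{s_n}\sum_{s=s_n}^{2s_n-1}\big|F(T+s,\ell_T)-F(s,\ell_0)\big|\le C\big(\Sigma(\|\Gamma\|^2)+\Sigma(U^2)+\Sigma(\CR)\big).
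\end{equation}
The bound $\|\Gamma\|^2+U^2\le CV$ only shows that the first two sums are bounded in measure. We now prove that they tend to zero.

\subsubsection{Evaluation of $\Sigma(\|\Gamma\|^2)$}

Let $f=(J-\tau)(\eta-\bar\eta)$, centered at the current posterior means. Then
$$
\nu^+(f)-\nu(f)=\Delta B+\Delta\tau\,\Delta\bar\eta,\qquad \Cov_\nu(f,\eta)=\Gamma .
$$
The left side of the first identity has conditional mean zero. By Lemma \ref{Lstep}, the conditional mean of $\Delta B$ thus has norm at most $C(V+n^{-2})$, while $\|B\|\le C\sqrt\delta$. Therefore
$$
E\|\Delta B\|^2=E\|B^+\|^2-E\|B\|^2-2E\langle B,\Delta B\rangle\le E\|B^+\|^2-E\|B\|^2+C\,E\CR .
$$
The sum over $s$ telescopes, and we get
$$
\Sigma(\|\Delta B\|^2)\le\frac1{s_n}\sum_{t<T}EV_{t+2s_n,\,\ell_{t+1}}+C\,\Sigma(\CR).
$$
By (\ref{intV}) this tends to zero in measure. Lemma \ref{Lcr} applied to $f$, together with Lemma \ref{Lstep}(i), gives
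$$
E\|\Gamma\|^2\le C\,E\|\Delta B\|^2+C\,E\|\Delta M\|^4\le C\,E\|\Delta B\|^2+C\,E\CR .
$$
So $\Sigma(\|\Gamma\|^2)\to0$ in measure. Also
$$
\Delta U=\Delta B_{p+1}-2\langle m^+,\Delta A\rangle-2\langle\Delta m,A\rangle ,
$$
and $\|A\|^2\le C\delta$. Hence $\Sigma((\Delta U)^2)\le C\,\Sigma(\|\Delta B\|^2)+C\,\Sigma(\CR)\to0$ in measure.

\subsubsection{Evaluation of $\Sigma(U^2)$}

This is the step that uses the prior on $\sigma^2$. Let $S_i=(\xi_i^2-1)/(2\sigma^2)$ be the score of the $i$th observation for $\sigma^2$. Let $x$ be a bounded function of $J$ and of the data $\CF_{t+1,\ell}$. Then $\partial_{\sigma^2}E_\omega x=E_\omega[x\sum_{i\le t+1}S_i]$. Integrating by parts against the density of $\sigma^2=\sigma_J^2+h\zeta$, we find
$$
\Big|E\Big[x\sum_{i\le t+1}S_i\Big]\Big|\le\frac Ch\,(Ex^2)^{1/2}.
$$
Take $x=U^+(J-\tau^+)$, which is symmetric in the $t+1$ observations. All the terms of the sum then have the same expectation, so
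$$
\big|E[U^+(J-\tau^+)S_{t+1}]\big|\le\frac{C}{(t+1)h}\,\big(E(U^+)^2\big)^{1/2}.
$$
We insert this in Lemma \ref{Lstep}(iii). Every point in $\Sigma$ has at least $s_n$ regression observations, and $(U^+)^2\le CV+2(\Delta U)^2$. The Cauchy--Schwarz inequality yields
$$
\Sigma(U^2)\le C\Big(\frac{\Sigma(V)+\Sigma((\Delta U)^2)}{s_nh^2}\Big)^{1/2}+C\big(\Sigma(V)\,\Sigma((\Delta U)^2)\big)^{1/2}+C\,\Sigma(\CR).
$$
Hence $\Sigma(U^2)\to0$ in measure. The left side of (\ref{swap}) is bounded, so its integral over $\CA$ tends to zero.

\subsubsection{The two ends of the path}

We have $\ell_0=\la(a)n$. By (\ref{first}) and monotonicity, $F(s,\ell_0)$ can be replaced by $F(0,\la(a)n)$.

For large $n$, both $F(T+s,\ell_T)$ and $F(\lfloor an\rfloor,0)$ lie between $F(T,0)$ and $F(\lfloor an\rfloor,C\e n)$. Since $F$ is bounded and monotone,
$$
\int_{1/2}^2\big[F(\lfloor an\rfloor,0)-F(T,0)\big]\,da\le C\e .
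$$
The filtering equation $d\tau=\langle A,dZ_\ell-m\,d\ell\rangle$ gives $\partial_\ell F=\frac12E[\Psi''(\tau)\|A\|^2]\le C\,EV$. By (\ref{sumV}),
$$
\int_{1/2}^2\big[F(\lfloor an\rfloor,C\e n)-F(\lfloor an\rfloor,0)\big]\,da\le C\e .
$$
These constants do not depend on $\e$. Letting $n\to\infty$ and then $\e\to0$ proves the proposition. \qed

\section{Proofs of the upper bound and of the corollaries}

\subsection{Proof of Theorem \ref{TU}}\label{SU}

\subsubsection{The test}

Take $\zeta$ supported in $[1,2]$, and let $\hat s^2=n^{-1}\sum Y_i^2$. Under $H_j$ we have $\hat s^2-\sigma^2-r_j^2\to0$ in probability, uniformly in $\sigma\le\sigma_j$. Let $h\to0$ so slowly that this difference is $o_P(h)$ and that Proposition \ref{P2} applies. Draw $\zeta$, and add to the responses independent Gaussian noise of variance $(1-\hat s^2+h\zeta)_+$. The test $\psi$ is the Bayes test for $\Pi$, applied to the new data.

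Given the original data, the law of the added variance is within $o_P(1)$, in total variation, of the law of $\sigma_j^2-\sigma^2+h\zeta$. So the law of the new data is within $o(1)$ of $P_\Pi(\cdot\,|\,J=j)$, uniformly in $\sigma$. Hence $\gamma^{un}(\psi)\le\gamma(n,0)+o(1)$.

\subsubsection{Its Bayes risk}

Let $a\le1$, and let $P_\circ$ be the law of the data for $\theta=0$, $\sigma=1$. On $\CF_{\lfloor an\rfloor,0}$ we have $n^{-1}\log(dP_\omega/dP_\circ)\to-\frac a2\log\sigma_J^2$ in probability. By Proposition \ref{P1}, the statistic $n^{-1}\log(dP_\Pi/dP_\circ)$ tends to $G_J(a)$. If $G_0(a)\ne G_1(a)$ for some $a\le1$, it follows that $\gamma(n,0)\to0$.

Otherwise the right derivatives of $G_0$ and $G_1$ agree on $(0,1)$. Then $[1/2,1)\subset\CA$, and $\la(a)\to\la^-$ as $a\uparrow1$. For $a<1$ close to 1 we have $\gamma(n,0)\le\gamma(\lfloor an\rfloor,0)$ and $\gamma(0,\la(a)n)\le\gamma_n^{seq}(\la^--\e)$. Proposition \ref{P2} concludes the proof. \qed

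\subsection{Proof of Corollary \ref{C1}}

Here $K_0=0$ and $\la_0^\pm=1$. In case (ii), $\la_1^\pm=1$. In case (i), $K_1(\la^-)>0$, so $K_1(\la^--\e)>0$ for small $\e$, and (\ref{sep}) applies. \qed

\medskip
In the sparse example the prior is uniform on an orbit, and its entropy is $(\alpha\beta+o(1))n$. If $\la r^2>2\alpha\beta$, the nonzero coordinates exceed $\sqrt{2\log(p/k)}$ noise standard deviations by a fixed factor. Thresholding then makes $o(k)$ errors on average, so the conditional entropy is $o(n)$ and $I_1(\la)=\alpha\beta$. Concavity and $I_1(\la)\le\la r^2/2$ force $I_1(\la)=\min(\la r^2/2,\alpha\beta)$ along every subsequence.

The maximum of $\la r^2-2\alpha\beta-(\la-1-\log\la)$ is $-\log(1-r^2)-2\alpha\beta$. Case (i) applies if this is positive. If it is negative, case (ii) applies, and the boundary is $r^2=\alpha\varphi^2(\beta)$ by \cite[Theorem 1]{ACP}.

\subsection{Proof of Corollary \ref{C2}}

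The law of large numbers gives {\bf A1} and {\bf A2} for $\pi_0$, with $K_0=K$. Since $\int(d\pi_1/d\pi_0)^2\,d\pi_0$ is bounded, contiguity and Lemma \ref{Lchange} give the same for $\pi_1$. In (\ref{seq}) the likelihood ratio is
$$
\prod_{i\le p}\Big(1+p^{-1/2}E_{\pi_0}\big[f(\sqrt p\,\theta_i)\,\big|\,Z_i\big]\Big).
$$
Under $H_0$ its logarithm tends in law to $\CN(-\mathcal I(\la)/2,\mathcal I(\la))$. So $\gamma_n^{seq}(\la)\to2\Phi(-\sqrt{\mathcal I(\la)}/2)$. This limit is continuous in $\la$, and Theorems \ref{TL} and \ref{TU} apply. \qed

\section{Appendix: Technical results}

Throughout this section $\|\theta\|\le1$ and $c_0\le\sigma^2\le2$.

\subsection{Change of measure}

\begin{lemma}\label{Lchange}
Let $P,P'$ be sequences of probability measures with $L=dP'/dP$ and $\int L^2dP\le e^{o(n)}$. An event that holds w.o.p.\ under $P$ holds w.o.p.\ under $P'$. Moreover, $n^{-1}\log L\simeq0$ under $P'$.
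\end{lemma}

\begin{proof}
The first claim follows from the Cauchy--Schwarz inequality. For the second, $P'(L<e^{-\delta n})\le e^{-\delta n}$ and $P'(L>e^{\delta n})\le e^{-\delta n}\int L^2dP$.
\end{proof}

\subsection{Concentration of the information density}

\begin{lemma}\label{Lconc}
Let $\sigma$ be fixed and let $\theta$ have any prior on the unit ball. Then $E[\iota(t,\ell)\,|\,\theta]$ is nondecreasing and $C$-Lipschitz in $(t,\ell)$. If $t,\ell=O(n)$, then $\iota/n\simeq E[\iota\,|\,\theta]/n$, uniformly in $\theta$.
\end{lemma}

\begin{proof}
An increment of $E[\iota\,|\,\theta]$ is the expected divergence between the law of the new data and a mixture of such laws. The first claim follows by convexity of the divergence.

Write $W_\ell=\sqrt\ell\,g$. Let $X$ be the design matrix, and put $R=\xi+X(\theta-\theta')/\sigma\in\R^t$. Then
$$
\iota(t,\ell)=\iota(0,\ell)-\tfrac12\|\xi\|^2+H,\qquad H=-\log\int e^{-\|R\|^2/2}\,\nu_{0,\ell}(d\theta').
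$$
We have $H=\frac12\nu_{t,\ell}(\|R\|^2)+\KL(\nu_{t,\ell}\|\nu_{0,\ell})$. So the gradient of $H$ in $(X,\xi)$ satisfies $\|\nabla H\|^2\le C\nu_{t,\ell}(\|R\|^2)\le CH$, and $\sqrt H$ is $C$-Lipschitz. By Jensen's inequality, $E[H\,|\,g,\theta]\le Ct$. Gaussian concentration gives $\iota/n\simeq E[\iota\,|\,g,\theta]/n$. Finally $\iota$ is $2\sqrt\ell$-Lipschitz in $g$, and so is $E[\iota\,|\,g,\theta]$. We apply Gaussian concentration once more.
\end{proof}

\subsection{Geometry of the posterior}

It\^o's formula gives the following pathwise form of the classical relation between information and estimation error \cite{GSV}:
\begin{equation}\label{ito}
\iota(t,\ell_2)-\iota(t,\ell_1)=\frac12\int_{\ell_1}^{\ell_2}\|\theta-m_{t,s}\|^2ds+\int_{\ell_1}^{\ell_2}\langle\theta-m_{t,s},dW_s\rangle .
\end{equation}

\begin{lemma}\label{Lpost}
Consider a sequence of priors on $\omega$, in which $J$ and $\sigma$ may be constant. Suppose that $\iota(t,\ell)/n\simeq f_J(a,\la)$ whenever $(t,\ell)/n\to(a,\la)$, for nonrandom functions $f_j$. Let $(t,\ell)/n$ tend to a point with $\la>0$ at which the derivatives $d_j=2\partial_\la f_j$ exist. Then $\|w\|^2\simeq d_J$ and $\langle w,w'\rangle\simeq0$.
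\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$, and take $\e>0$ small enough in terms of $\delta$. Let $\hat m$ be the average of $m_{t,s}$ over $\ell-\e n\le s\le\ell$. The stochastic integral in (\ref{ito}) has a bounded integrand. So (\ref{ito}) and convexity give
\begin{equation}\label{M1}
\|\theta-\hat m\|^2\le d_J+\delta^2\qquad\text{w.o.p.}
\end{equation}

Now let $\tilde m$ be any vector of norm at most 3, computed from $\CF_{t,\ell}$ and independent randomness. Let $N_\theta$ be the law of $Z_{\ell+\e n}-Z_\ell$ given $\theta$, and let $\bar N$ be its law given $\CF_{t,\ell}$. Then
$$
\iota(t,\ell+\e n)-\iota(t,\ell)=\log\frac{dN_\theta}{dN_{\tilde m}}+\log\frac{dN_{\tilde m}}{d\bar N}.
$$
The first term is $\e n\|\theta-\tilde m\|^2/2$ plus a conditionally centered Gaussian variable of variance $O(n)$. The exponential of the second term has mean one. Hence
\begin{equation}\label{M2}
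\|\theta-\tilde m\|^2\ge d_J-\delta^2\qquad\text{w.o.p.}
\end{equation}

Apply (\ref{M2}) to $\hat m\pm\delta x$, where $x$ is computed in the same way and $\|x\|\le2$. With (\ref{M1}), this gives $|\langle\theta-\hat m,x\rangle|\le3\delta$ w.o.p. Taking $x=m-\hat m$ and the conditional expectation given $\CF_{t,\ell}$, we get $\|m-\hat m\|^2\le4\delta$ w.o.p. Taking $x=w'$, and using (\ref{M1}) and (\ref{M2}) again, we obtain
$$
|\langle w,w'\rangle|+\big|\|w\|^2-d_J\big|\le C\sqrt\delta\qquad\text{w.o.p.}\qedhere
$$
\end{proof}

\subsection{Gaussian likelihood ratios}\label{Sker}

Let $(x,y)$ be a new regression observation, and let $e=y-\langle x,m\rangle$ be its residual. Given $\omega$, the pair $(x,e)$ is centered Gaussian with $\Cov(x)=I_p$, $E(xe)=w$ and $Ee^2=u$. We call this law $P_{w,u}$. For a reference variance $v\le6$, put $P^*=P_{0,v}$ and $L_{w,u}=dP_{w,u}/dP^*$.

If $f=\sum_kf_k$ is the Hermite expansion of $f$ under $P^*$, put $\|f\|_\kappa^2=\sum_k(1+\kappa)^kE^*\|f_k\|^2$. Nelson's hypercontractive inequality \cite{Ne} states that
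\begin{equation}\label{hyper}
E^*\|f\|^{2+\kappa}\le\|f\|_\kappa^{2+\kappa}.
\end{equation}
It also holds for vector-valued $f$, because the Ornstein--Uhlenbeck operator is positive.

\begin{lemma}\label{Lker}
There are $\delta_0,\kappa\in(0,1)$, depending only on $c_0$, with the following property. Let $u-\|w\|^2\ge c_0$ and $|u-v|\le\delta_0$, and let the same hold for $(w',u')$. Put
$$
z_1=\frac{\langle w,w'\rangle}v,\qquad z_2=\frac{(u-v)(u'-v)}{v^2},\qquad \mathsf k(z)=\big((1-z_1)^2-z_2\big)^{-1/2}.
$$
Then the scalar product of $L_{w,u}$ and $L_{w',u'}$ is $\mathsf k(z)$ in $L^2(P^*)$, and it is $\mathsf k((1+\kappa)^2z)$ for the norm $\|\cdot\|_\kappa$. Both are at most $1/\kappa$.
\end{lemma}

\begin{proof}
The covariance of $(x,e/\sqrt v)$ is $I+\Omega$, where
$$
\Omega=\begin{pmatrix}0&w/\sqrt v\\ w^T/\sqrt v&u/v-1\end{pmatrix},\qquad
\|\Omega\|_{op}\le\sqrt{1-\frac{c_0-\delta_0}{6}}+\frac{\delta_0}{c_0-\delta_0}.
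$$
Choose $\delta_0$ and $\kappa$ so that $(1+\kappa)\|\Omega\|_{op}\le1-\kappa$. A Gaussian integral shows that the scalar product in $L^2(P^*)$ is $\det(I-\Omega\Omega')^{-1/2}$. The matrix $\Omega\Omega'$ has at most two nonzero eigenvalues, with sum $2z_1+z_2$ and product $z_1^2$. This gives $\mathsf k(z)$.

The Ornstein--Uhlenbeck operator with correlation $(1+\kappa)^{-1/2}$ maps the likelihood ratio for $(1+\kappa)\Omega$ to the one for $\Omega$. This gives the second formula. In both cases the two eigenvalues have modulus at most $1-\kappa$, whence the bound.
\end{proof}

\subsection{The effect of one observation}

In this section $\nu$ is any distribution of $\omega$, and $E$ refers to $\omega\sim\nu$ and one new observation. We use the notation of Section \ref{SP2}.

\begin{lemma}\label{Lcr}
For a regression observation and any bounded vector-valued $f(\omega)$,
$$
\|\Cov_\nu(f,\eta)\|^2\le C\,E\|\nu^+(f)-\nu(f)\|^2 .
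$$
\end{lemma}

\begin{proof}
The statistic $\hat\eta=(yx,y^2)$ is unbiased for $\eta$. So $\Cov_\nu(f,\eta)=E[(\nu^+(f)-\nu(f))\hat\eta^T]$. Since $\|E\hat\eta\hat\eta^T\|_{op}\le C$, the Cauchy--Schwarz inequality applied to each row gives the bound.
\end{proof}

\begin{lemma}\label{Lstep}
Let $1\le b\le1/c_0$ and $1/n\le\delta\le\delta_0/4$, with $n$ large. Suppose that
$$
\nu^{\otimes2}\big(|u-1/b|+|\langle w,w'\rangle|>\delta\big)\le n^{-4}.
$$
Put $\CR=\delta^{\kappa/4}V+n^{-2}$. Then $V\le C\delta$. Both for a regression observation and for an increment of $Z$ of length $b$,

(i) $E\|\Delta M\|^2\le C(V+n^{-2})$ and $E\|\Delta M\|^3\le C\CR$;

(ii) $\big|E(\Delta\tau)^2-b\|A\|^2\big|\le C(U^2+\|\Gamma\|^2+\CR)$.

\noindent For a regression observation with score $S=(\xi^2-1)/(2\sigma^2)$,

(iii) $\big|E[U^+(J-\tau^+)S]+b^2U^2/2\big|\le C\big(V\,E(\Delta U)^2\big)^{1/2}+C\CR$.
\end{lemma}

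\begin{proof}
Condition $\nu$ on $\{|u-1/b|\le\delta\}$. This changes the joint law of $\omega$ and the observation by at most $n^{-4}$ in total variation. It changes the updated posterior by at most $n^{-4}$ in expected total variation. So every term above changes by $O(n^{-2})$. We may therefore assume that $|u-1/b|\le2\delta$ almost surely, and that $|\langle w,w'\rangle|\le2\delta$ outside a set of pairs of measure $2n^{-4}$.

Since $u=\eta_{p+1}-2\langle m,\theta\rangle+\|m\|^2$, the vector $\chi=(w,u-\bar u)$ is the image of $\eta-\bar\eta$ under a bounded linear map with bounded inverse. We have $\|\Cov_\nu(\chi)\|^2=\nu^{\otimes2}(\langle\chi,\chi'\rangle^2)\le C\delta^2$ and $\|B\|^2\le\|\Cov_\nu(\eta)\|_{op}$. Hence $V\le C\delta$. With $v=\bar u$ and $z$ as in Lemma \ref{Lker},
\begin{equation}\label{zmom}
\nu^{\otimes2}(\|z\|^2)\le CV,\qquad \nu^{\otimes2}(\|z\|^3)\le C\CR .
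\end{equation}

We treat the regression observation first. Put
$$
D=\int L_{w,u}\,d\nu,\qquad N=\int\big((J,\eta)-M\big)L_{w,u}\,d\nu,
$$
and let $N_0$ be the first coordinate of $N$. The observation has density $D$ with respect to $P^*$, and $\Delta M=N/D$. By Lemma \ref{Lker}, $\|N\|_\kappa^2$ and $\|D\|_\kappa^2=1+\|D-1\|_\kappa^2$ are integrals of $\mathsf k((1+\kappa)^2z)$ against $\nu^{\otimes2}$, with bounded weights. Wherever $\mathsf k\le1/\kappa$ and $z$ is bounded,
\begin{equation}\label{taylor}
\mathsf k(z)=1+\big(z_1+\tfrac12z_2\big)+\big(z_1^2+\tfrac32z_1z_2+\tfrac38z_2^2\big)+O(\|z\|^3).
\end{equation}
The constant term contributes 0 to $\|N\|_\kappa^2$ and 1 to $\|D\|_\kappa^2$. The linear term contributes at most $CV$ to the first and 0 to the second. By (\ref{zmom}) and (\ref{hyper}), with $R=\|N\|+|D-1|$,
\begin{equation}\label{R}
\|N\|_\kappa^2+\|D-1\|_\kappa^2\le CV,\qquad E^*R^{2+\kappa}\le CV^{1+\kappa/2}.
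\end{equation}

The increment $\Delta M$ is bounded, and $\Delta M-N=(1-D)\Delta M$. So $\|\Delta M\|\le CR$. It follows that
\begin{equation}\label{DM}
E\|\Delta M\|^{2+\kappa}=E^*\big[\|N\|\,\|\Delta M\|^{1+\kappa}\big]\le CV^{1+\kappa/2},
\end{equation}
which proves (i). In the same way,
\begin{equation}\label{DN}
E^*(\Delta\tau-N_0)^2+\big|E(\Delta\tau)^2-E^*N_0^2\big|\le C\,E^*\big[R^2|\Delta\tau|^\kappa\big]\le CV^{1+\kappa/2}.
\end{equation}

Next, $E^*N_0^2=\nu^{\otimes2}[(J-\tau)(J'-\tau)\mathsf k(z)]$. The linear term of (\ref{taylor}) contributes $\|A\|^2/\bar u+U^2/(2\bar u^2)$. The quadratic term contributes squared norms of blocks of $\nu[(J-\tau)\chi\chi^T]$, hence at most $C\|\Gamma\|^2$. The remainder is $O(\CR)$ by (\ref{zmom}). Since $|1/\bar u-b|\le C\delta$, this proves (ii).

For an increment of $Z$, a sufficient statistic has the law $\CN(\sqrt b\,w,I_p)$. We take $P^*=\CN(0,I_p)$. The two scalar products of Lemma \ref{Lker} become $e^{b\langle w,w'\rangle}$ and $e^{(1+\kappa)b\langle w,w'\rangle}$, and the same argument proves (i) and (ii).

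It remains to prove (iii). Let $\phi$ be the density of $\CN(0,\bar u)$, and put $\CH f=(2\phi)^{-1}\partial_e^2(\phi f)$. By the heat equation, $E_\omega[fS]=E^*[f\,\CH L_{w,u}]$ for bounded $f(x,e)$. The operator $\CH$ raises the Hermite degree from $k$ to $k+2$, with norm at most $C(k+1)$. So $E^*(\CH f)^2\le C\|f\|_\kappa^2$. Also $\CH1=(e^2-\bar u)/(2\bar u^2)$.

Since $E_\omega S=0$,
\begin{equation}\label{three}
E[U^+(J-\tau^+)S]=-U\,E[\Delta\tau\,S]+E[\Delta U(J-\tau)S]-E[\Delta U\,\Delta\tau\,S].
\end{equation}
By (\ref{R}) and (\ref{DN}),
$$
E[\Delta\tau\,S]=E^*[N_0\,\CH1]+E^*[(\Delta\tau-N_0)\,\CH1]+E^*[\Delta\tau\,\CH(D-1)]=\frac U{2\bar u^2}+O(V^{1/2+\kappa/4}).
$$
As $U^2\le CV$, the first term on the right of (\ref{three}) is $-b^2U^2/2+O(\CR)$.

The second term equals $E^*[\Delta U\,\CH N_0]$. Here $E^*(\CH N_0)^2\le CV$, and
$$
E^*(\Delta U)^2\le2E(\Delta U)^2+C\,P^*(D<1/2)\le2E(\Delta U)^2+CV^{1+\kappa/2}.
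$$
So this term is at most $C(V\,E(\Delta U)^2)^{1/2}+C\CR$ in absolute value. The third term obeys the same bound, by H\"older's inequality and (\ref{DM}), because $S$ has moments of all orders.
\end{proof}

\end{document}
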